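# Exact Fixed-Budget Black-Box Complexity and a 3n/2 Lower Bound for Zero-Sum Games with a Strict Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box complexity measures how many payoff queries an algorithm needs before it first queries an optimum. Consider $n\times n$ zero-sum games of unknown value whose unique Nash Equilibrium (NE) is pure, or equivalently, games with a strict saddlepoint. Lehre and Lin gave a lower bound of $(n+1)/2$ expected queries for this class, while $2n-1$ queries are known to suffice.

This paper solves the fixed-budget problem exactly. With $t\le 2n-1$ queries, the best worst-case probability of querying the NE is $\lfloor (t+1)^2/4\rfloor/n^2$, and a similar formula holds for all rectangular games. Thus no algorithm improves on solving a uniformly random subgame, and success probability $p$ costs $2n\sqrt p+O(1)$ queries.

We also determine the optimal expected number of queries on the subclass of games with a strictly dominant row. For square games it is $3n/2-1+1/(2n)$, which asymptotically triples the earlier lower bound. For the whole class and large $n$, the optimal expectation lies between $(3/2+\delta)n$, for a small absolute $\delta>0$, and $(2-1/72)n+O(1)$. Its exact leading constant remains open.

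## 1 Introduction

### 1.1 Black-Box Complexity of Adversarial Optimisation

In black-box adversarial optimisation, an algorithm searches for a solution of a game that it can access only by querying payoffs. Lehre and Lin [12] extended the black-box complexity of Droste, Jansen and Wegener [8] to this setting. As is usual for search heuristics, the runtime is the number of queries until the solution is queried for the first time. The algorithm does not have to recognise or certify it.

Their Theorem 4.2 states that every randomised algorithm needs at least $(n+1)/2$ expected queries on some $n\times n$ zero-sum game with a unique, pure NE. In the other direction, the method of Bienstock et al. [1] uses $2n-1$ queries (see [5, Theorem 8]). That method is deterministic, and it is not designed to reach the solution early on a typical run. This leaves two questions.

1. With a budget of fewer than $2n-1$ queries, what success probability can a randomised algorithm guarantee?
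2. How far can the lower bound $(n+1)/2$ on the expected runtime be raised?

We answer Question (1) exactly, for every size and every budget. We answer Question (2) exactly for games with a dominant row. For general games, we place the leading constant strictly between $3/2$ and $2$.

### 1.2 Challenges and Technical Overview

Certificate arguments do not apply, because nothing has to be certified. Planting the NE in a game of fixed value $v$ is also insufficient. An algorithm that knows $v$ can shuffle the rows and columns and run the staircase search of [5]: move to the next column after a payoff above $v$, and to the next row otherwise. This reaches position $(i^*,j^*)$ after $i^*+j^*-1$ queries, which is $n$ on average.

A stronger lower bound must therefore hide the value. We do this with an idea from the secretary problem [9, 10, 15]. Our hard games have constant rows, except that one entry of the best row is slightly lowered. The row values are drawn so that they give essentially no evidence that the best row seen so far is the best overall. An algorithm must then divide its budget between looking at new rows and searching a row that may be the wrong one.

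### 1.3 Contribution

All results concern games with a strict NE, and algorithms that are not told the value.

- Theorem 3.1 gives the optimal success probability on $m\times n$ games for every budget. Corollary 1 deduces, to within one query, the bounded-error query complexity of outputting a strict saddlepoint that is promised to exist.
- Theorem 4.1 gives the optimal expected runtime on $m\times n$ games with a strictly dominant row.
- Theorem 4.2 shows that general square games are harder in expectation by a constant factor, and that randomisation still saves a constant fraction of $2n-1$.
- Section 4.3 treats games with few columns or few payoff values. It also shows that, for $n\ge3$, no algorithm is optimal for all budgets at once.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $H_n=\sum_{i=1}^n 1/i$, with $H_0=0$. A game is a function $g:[m]\times[n]\to\mathbb R$. The row player maximises and the column player minimises.

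### 2.2 Solution Concept

**Definition 1.** A cell $(i^*,j^*)$ is a *strict NE*, or strict saddlepoint, if
$$g(i,j^*)<g(i^*,j^*)<g(i^*,j)\qquad\text{for all } i\ne i^*,\ j\ne j^*.$$
Let $\mathcal G_{m,n}$ be the class of $m\times n$ games with a strict NE. Let $\mathcal D_{m,n}\subseteq\mathcal G_{m,n}$ consist of those in which one row is strictly larger than all other rows in every column.

A cell is a strict NE if and only if it is the only NE in mixed strategies [2]. Hence $\mathcal G_{n,n}$ is the class specified in [12, Definition 12]. Both classes are closed under permutations of rows and columns. If uniqueness is required only among pure profiles, the class grows. Our hardness results then still hold, but we claim no algorithmic results for that larger class.

### 2.3 The Unrestricted Black-Box Model

We use the model of [12]. An algorithm queries cells adaptively, may use randomness, and never pays for the same cell twice. We may assume that it is defined on all real matrices and, if left running, eventually queries every cell. Let $T(A,g)$ be the number of queries that $A$ makes up to and including its query to the NE of $g$.

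**Definition 2.** For a class $\mathcal C$ of games, the *fixed-budget success probability* and the *black-box complexity* are
$$\operatorname{suc}(\mathcal C,t)=\sup_A\inf_{g\in\mathcal C}\Pr[T(A,g)\le t],\qquad \operatorname{BBC}(\mathcal C)=\inf_A\sup_{g\in\mathcal C}\mathbb E[T(A,g)].$$

## 3 Exact Fixed-Budget Complexity of Finding a Nash Equilibrium

We begin with the hard instances.

**Definition 3.** Fix $\varepsilon\in(0,1)$. Draw independently:

- rows $I_1,I_2,\dots$, each uniform on $[m]$;
- a column $J$, uniform on $[n]$;
- a level $S\ge1$ with $\Pr[S=s]=\varepsilon(1-\varepsilon)^{s-1}$.

Let $f(i)$ be the largest $\ell\le S$ with $I_\ell=i$, or $0$ if there is none, and put $I=I_S$. The *background matrix* is $Z(i,j)=2f(i)$. The random game $G$ equals $Z$, except that $G(I,J)=2S-1$.

Outside row $I$, every payoff is at most $2S-2$. Hence $G\in\mathcal D_{m,n}$, and its NE is $(I,J)$.

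Call a row *open* once one of its cells has been queried. The first lemma says that the observed payoffs give almost no extra confidence that row $I$ is open.

**Lemma 1.** *Run a deterministic algorithm on $Z$. Condition on any history of positive probability in which $r\ge1$ rows are open. Then row $I$ is open with probability at most*
$$q(r):=1-(1-\varepsilon)(1-r/m)\le r/m+\varepsilon .$$

For the matching upper bound we use a rectangular variant of the method of Bienstock et al. [1]. Payoffs are compared through the lexicographic order on $(g(i,j),i,j)$. This makes them distinct and preserves a strict NE.

> **Algorithm 1: Resolve$(R,C)$, for a set $R$ of rows and a set $C$ of columns**
>
> 1. Set $u_i=+\infty$ for $i\in R$, and $l_j=-\infty$ for $j\in C$.
> 2. While $\max_i u_i>\min_j l_j$:
>    - choose $i$ with the largest $u_i$ and $j$ with the smallest $l_j$, and query $(i,j)$;
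>    - set $u_i\leftarrow\min\{u_i,g(i,j)\}$ and $l_j\leftarrow\max\{l_j,g(i,j)\}$.
> 3. Output the queried cell with payoff $\max_i u_i$.

**Lemma 2.** *Resolve makes at most $|R|+|C|-1$ queries. If $R\times C$ contains a strict NE of $g$, then Resolve queries it and outputs it.*

We can now state the main theorem.

**Theorem 3.1.** *For all $m,n\ge1$ and all integers $1\le t\le m+n-1$,*
$$\operatorname{suc}(\mathcal G_{m,n},t)=\operatorname{suc}(\mathcal D_{m,n},t)=\frac{\Phi(t)}{mn},$$
*where*
$$\Phi(t):=\max\{ab: a\in[m],\ b\in[n],\ a+b-1\le t\}.$$
*In particular, $\operatorname{suc}(\mathcal G_{n,n},t)=\lfloor (t+1)^2/4\rfloor/n^2$.*

*Proof Sketch.* Running Resolve on a random $a\times b$ subgame succeeds with probability $ab/(mn)$. Conversely, suppose that an algorithm opens $r$ rows of $Z$ and makes $c$ queries in the best of them. Then $r+c-1\le t$, and Lemma 1 bounds its success probability by $q(r)c/n$. Full proofs of all statements are in Appendix B. $\square$

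The optimal algorithm thus discards rows and columns blindly before its first query. In the worst case, nothing is gained by choosing them adaptively or by using payoff magnitudes instead of comparisons. Nor does it help to know that a dominant row exists.

**Corollary 1.** *Let $p\in(0,1]$ and*
$$t_p=\Big\lceil 2\sqrt{\lceil pn^2\rceil}\,\Big\rceil-1=2n\sqrt p+O(1).$$
*The least budget with which an algorithm can query the NE of every $g\in\mathcal G_{n,n}$ with probability at least $p$ is $t_p$. If it must instead output the NE with probability at least $p$, the least budget is $t_p-1$ or $t_p$.*

## 4 Black-Box Complexity in Expectation

### 4.1 Games with a Dominant Row

**Theorem 4.1.** *For all $m,n\ge1$,*
$$\operatorname{BBC}(\mathcal D_{m,n})=\frac{m+1}{2n}+(n-1)\left(\frac1m\sum_{b=1}^m\ \min_{r\in\{b,\dots,m\}}\Big(\frac rn+\frac mr\Big)-\frac12\right).$$
*In particular,*
$$\operatorname{BBC}(\mathcal G_{n,n})\ \ge\ \operatorname{BBC}(\mathcal D_{n,n})=\frac{3n}2-1+\frac1{2n}.$$

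For $m\le n$, it is optimal to read one column and then search the best row. For $m>n$, a secretary-type rule is optimal. It reads about $\sqrt{mn}$ entries of one column and searches the best row so far. It then continues down the column and searches every row that sets a new record.

### 4.2 General Square Games

The results so far suggest $3/2$ and $2$ as candidates for the leading constant of $\operatorname{BBC}(\mathcal G_{n,n})$. The next theorem excludes both.

**Theorem 4.2.** *There is an absolute constant $\delta>0$ such that, for all sufficiently large $n$,*
$$\Big(\frac32+\delta\Big)n\ \le\ \operatorname{BBC}(\mathcal G_{n,n})\ \le\ \Big(2-\frac1{72}\Big)n+O(1).$$

The proof gives $\delta=10^{-10}$, and neither constant is optimised. So games with a dominant row are hardest for every fixed budget, but they are not hardest in expectation.

### 4.3 Applications

Theorems 3.1 and 4.1 together give a trade-off between budgets.

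**Corollary 2.** *For $n\ge3$, no single algorithm attains $\operatorname{suc}(\mathcal G_{n,n},t)$ for all $t\in[2n-1]$.*

Next, suppose that the column player has few strategies. When the value is known, staircase search takes $(m+n)/2$ queries on average. Not knowing the value adds an unbounded cost, even with two columns.

**Theorem 4.3.** *For $m\ge n\ge2$,*
$$\frac{n-1}2\Big(\ln\frac mn-3\Big)\ \le\ \operatorname{BBC}(\mathcal G_{m,n})-\frac{m+1}2\ \le\ n(n-1)H_m .$$
*Hence $\operatorname{BBC}(\mathcal G_{m,n})=m/2+\Theta(\log m)$ for each fixed $n\ge2$.*

Finally, the number of payoff values needed to approach our main bounds does not grow with the game. Let $\mathcal G^{k}_{m,n}\subseteq\mathcal G_{m,n}$ be the finite, permutation-closed class with payoffs in $\{0,\dots,k-1\}$.

**Theorem 4.4.** *For $k\ge5$ and $t\in[m+n-1]$, with absolute implied constants,*
$$\operatorname{suc}(\mathcal G^k_{m,n},t)=\frac{\Phi(t)}{mn}+O\Big(\frac{\log k}k\Big),\qquad \operatorname{BBC}(\mathcal G^k_{n,n})\ge\frac{3n}2-O\Big(1+\frac{n\log k}k\Big).$$

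## 5 Further Related Work

### 5.1 Query Complexity of Saddlepoints

Llewellyn, Tovey and Trick [13] gave the first subquadratic algorithm for strict saddlepoints. Algorithms with $O(n)$ queries followed in [1, 3]. Recent work reduced the computation time to $O(n\log^*n)$ [5] and then to $O(n)$, first with randomisation [6] and then without [4].

Verifying a saddlepoint without a promise requires reading its row and column [5]. Maiti et al. [14] prove a lower bound for computing the set of all equilibria, which is $n-1$ for support size one. Neither bound concerns the time at which the NE is first queried. For that quantity, $(n+1)/2$ is the best published lower bound that we know.

Our proofs do not use the No Free Lunch theorem [12, Theorem 3.1] from which that bound was derived. That theorem needs a restriction when the cost is the number of distinct cells queried. On any permutation-closed class of $3\times3$ games with a unique NE, the average time to meet the row or column of the NE is $14/9$ along the diagonal, but $15/9$ along a row. The bound $(n+1)/2$ itself is correct, since Theorem 4.1 implies it.

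### 5.2 Fixed Budgets and Secretary Problems

Fixed-budget analysis of search heuristics is due to Jansen and Zarges [11]. The first budget in Corollary 1 is a Monte Carlo black-box complexity in the sense of Doerr and Lengler [7].

Priors under which observed values help no more than relative ranks come from the secretary problem; see Samuels [15], Ferguson's survey [9] and Gnedin [10]. Definition 3 is a discrete analogue of the Pareto priors used there.

## 6 Conclusion and Discussion

We determined the fixed-budget complexity of zero-sum games with a strict NE, and the optimal expected runtime when a row is also dominant. The constant $1/2$ in the lower bound of [12] can be raised beyond $3/2$, but not to $2$.

We have not determined the leading constant of $\operatorname{BBC}(\mathcal G_{n,n})$, and the bounds in Theorem 4.3 differ by a factor of order $n$. Exact results for small numbers of payoff values would also be of interest.

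---

## Appendix A: Analytic Tools

We use the easy direction of Yao's Principle [16]. A bound on the average performance of every deterministic algorithm on a random game also bounds the worst-case performance of every randomised algorithm. This follows by conditioning on the random seed. All our input distributions have countable support.

**Lemma 3.** *Let $X=(X_1,\dots,X_m)$ be an exchangeable discrete random vector. Reveal its coordinates one at a time, choosing each new index as a function of the values already revealed. Then the revealed sequence has the same distribution as $X$.*

*Proof.* A sequence $x$ of revealed values determines the order $\pi$ of the indices. The probability of revealing $x$ is therefore $\Pr[X_{\pi(1)}=x_1,\dots,X_{\pi(m)}=x_m]=\Pr[X=x]$. $\square$

## Appendix B: Omitted Proofs

### Proof of Lemma 1

Let $R$ be the set of open rows. The history occurs exactly when $f|_R=\varphi$, for the function $\varphi$ that it displays. Put $u=\max\varphi$. If $u=0$, then $I\notin R$, because $f(I)=S\ge1$.

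Suppose $u\ge1$, so that $S\ge u$. Let $E$ be the event that each $i\in R$ last occurs in $I_1,\dots,I_u$ at position $\varphi(i)$, where position $0$ means no occurrence. For $d\ge0$,
$$\{S=u+d,\ f|_R=\varphi\}=\{S=u+d\}\cap E\cap\{I_{u+1},\dots,I_{u+d}\notin R\}.$$
The three events on the right are independent, so this event has probability
$$\varepsilon(1-\varepsilon)^{u-1}\Pr[E]\,\big((1-\varepsilon)(1-r/m)\big)^d .$$
Given the history, $I\in R$ holds exactly when $d=0$. Summing the geometric series shows that this has conditional probability $q(r)$. $\square$

### Proof of Lemma 2

For the analysis, replace the payoffs by their ranks in the lexicographic order. A cell that has been queried satisfies $u_i\le g(i,j)\le l_j$. So no cell is queried twice, and the loop terminates.

The interval $(\min_j l_j,\max_i u_i)$ only shrinks, and it is non-empty just before the last query. Choose a number $\theta$ in it at that moment that is not a payoff. Call row $i$ *alive* if $u_i>\theta$, and column $j$ *alive* if $l_j<\theta$.

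Every query lies in an alive row and an alive column, and it permanently kills exactly one of them. Just before the last query, some row and some column are still alive. Hence there are at most $|R|+|C|-2$ earlier queries.

Now let $(i^*,j^*)\in R\times C$ be a strict NE with payoff $v$. Until it is queried, $u_{i^*}>v>l_{j^*}$, so the loop cannot stop. At termination,
$$v=u_{i^*}\le\max_i u_i\le\min_j l_j\le l_{j^*}=v.$$
The output is therefore $(i^*,j^*)$. $\square$

### Proof of Theorem 3.1

Choose $a,b$ attaining $\Phi(t)$. Run Resolve on independent uniformly random sets of $a$ rows and $b$ columns. By Lemma 2, this succeeds within $t$ queries with probability $ab/(mn)$ on every game in $\mathcal G_{m,n}$.

For the converse, fix a deterministic algorithm $A$. Its runs on $G$ and on $Z$ make the same queries up to and including $(I,J)$. So $T(A,G)\le t$ if and only if $(I,J)$ is among the first $t$ queries on $Z$.

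Condition on the history of these $t$ queries. Let $r$ rows be open, and let $c$ be the number of queries in an open row with the largest value of $f$, with ties broken arbitrarily. Every other open row has received a query, so $r+c-1\le t$ and $rc\le\Phi(t)$.

If row $I$ is open, it is the unique open row with the largest value. Also, $J$ is uniform and independent of $f$. By Lemma 1, the conditional success probability is at most
$$q(r)\frac cn\le\frac{rc}{mn}+\varepsilon\le\frac{\Phi(t)}{mn}+\varepsilon. \tag{1}$$
Yao's Principle and $\varepsilon\to0$ give $\operatorname{suc}(\mathcal D_{m,n},t)\le\Phi(t)/(mn)$. Since $\mathcal D_{m,n}\subseteq\mathcal G_{m,n}$, both equalities follow.

For $m=n$, the maximum is attained at $a=\lfloor(t+1)/2\rfloor$ and $b=\lceil(t+1)/2\rceil$. $\square$

### Proof of Corollary 1

The condition $\lfloor(t+1)^2/4\rfloor\ge pn^2$ is equivalent to $(t+1)^2\ge4\lceil pn^2\rceil$. This proves the first claim.

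Resolve outputs the NE whenever it lies in the chosen subgame, so $t_p$ queries also suffice for the second task. Conversely, an algorithm that outputs the NE can query its output at the cost of one more query. $\square$

### Proof of Theorem 4.1

Call a query a *revisit* if its row is already open.

**Lower bound.** Run a deterministic algorithm $A$ on $Z$ until all cells have been queried. Let $x_1,\dots,x_n$ be its queries in row $I$, in order. Let $r_h$ be the number of open rows just after $x_h$, and let $W$ be the number of revisits before $x_1$.

The NE of $G$ is $x_\kappa$, where $\kappa$ is uniform on $[n]$ and independent of $f$. The queries up to $x_\kappa$ include three disjoint groups:

- $\kappa$ queries in row $I$;
- the first queries in $r_\kappa-1$ other rows;
- the $W$ revisits before $x_1$.

Therefore
$$\mathbb E[T(A,G)]\ \ge\ \frac{n-1}2+\frac1n\sum_{h=1}^n\mathbb E[r_h]+\mathbb E[W]. \tag{2}$$

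Consider a history with $r$ open rows after which the next query is a revisit. By Lemma 1, this query lies in row $I$ with conditional probability at most $q(r)$. It counts towards $W$ with conditional probability at least $1-q(r)$. The second probability is thus at least $1/q(r)-1$ times the first.

The revisits in row $I$ are exactly $x_2,\dots,x_n$. Summing over all such histories, weighted by their probabilities, gives
$$\mathbb E[W]\ge\mathbb E\sum_{h=2}^n\Big(\frac1{q(r_h)}-1\Big).$$
The vector $f$ is exchangeable and has a unique maximum. By Lemma 3, $r_1$ is therefore uniform on $[m]$. Substituting in (2),
$$\mathbb E[T(A,G)]\ \ge\ \frac{m+1}{2n}+\mathbb E\sum_{h=2}^n\Big(\frac{r_h}n+\frac1{q(r_h)}-\frac12\Big). \tag{3}$$
Since $r_h\ge r_1$, each summand is at least its minimum over $r\in\{r_1,\dots,m\}$. The resulting bound does not depend on $A$. As $\varepsilon\to0$ we have $1/q(r)\to m/r$, and the bound tends to the stated formula.

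**Upper bound.** Let $s\in[m]$ minimise $\psi(r)=r/n+m/r$. By convexity, the minimum of $\psi$ on $\{b,\dots,m\}$ is $\psi(\max\{b,s\})$.

Choose a uniformly random column and query its cells in uniformly random order, breaking ties between payoffs by row index. After $s$ cells, *scan* the best row so far, that is, query its other $n-1$ cells in uniformly random order. Then continue down the column, and immediately scan every row that is the best so far.

Fix $g\in\mathcal D_{m,n}$, and define $\kappa$, $r_h$ and $W$ with respect to its dominant row. Then $\kappa$ is uniform and independent of the row order, $r_1$ is uniform, and $r_h=\max\{r_1,s\}$ for $h\ge2$. No other row is scanned once the dominant row is open. So the expected runtime equals the right-hand side of (2).

The scan at position $s$ is of a wrong row with probability $1-s/m$. At position $r>s$, a wrong row is scanned with probability $(1-r/m)/r$. Thus
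$$\frac{\mathbb E[W]}{n-1}=1-\frac sm+\sum_{r=s+1}^m\frac{1-r/m}r=\frac1m\sum_{b=1}^m\Big(\frac m{\max\{b,s\}}-1\Big)$$
for $n\ge2$, while $W=0$ for $n=1$. Substituting in (2) gives the stated formula.

For $m=n$, every minimum equals $\psi(n)=2$, and the formula becomes $3n/2-1+1/(2n)$. $\square$

### Proof of Theorem 4.2

**Upper bound.** Withhold $d=\lfloor n/12\rfloor$ uniformly random rows, and run Resolve on the other rows and all columns. Then split the columns into three groups of size at most $\lceil n/3\rceil$. Run Resolve on the withheld rows and each group, taking the groups in random order.

The NE lies in a withheld row with probability $d/n$, and then two groups are needed on average. By Lemma 2, the expected runtime is at most
$$2n-d+\frac dn\cdot2\big(d+\lceil n/3\rceil\big)=2n-\frac n{72}+O(1).$$

**Lower bound.** We build two random games on one background. The first penalises visiting many columns early, and the second penalises not doing so.

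Let $\gamma=10^{-5}$, $M=\lfloor\gamma n\rfloor$, $N=n-M$ and $\varepsilon=1/n$. Choose $M$ uniformly random columns, call them *masked*, and fill them with the payoff $1$. Independently, apply Definition 3 to the $n$ rows and the $N$ unmasked columns, and rescale those payoffs into $[0,1)$ by $x\mapsto x/(x+1)$. Then $Z$ gives an $n\times n$ matrix $Z'$, and $G$ gives a game $G_1$ with strict NE $(I,J)$.

To obtain $G_2$ from $Z'$, choose an independent uniform cell $(I',J')$. Set its payoff to $-1$ and the rest of its column to $-2$. This cell is the strict NE of $G_2$.

Run an algorithm $A$ on $Z'$. Probabilities below include its random seed, and Lemmas 1 and 3 are applied for each fixed seed. A row now counts as open once it has been queried in an unmasked column.

Put $a=\lfloor0.9n\rfloor$ and $c=\lfloor0.1n\rfloor$. Let $\tau$ be the time at which the $a$-th row opens. Let $E$ be the event that at least $c$ distinct columns have been queried by time $\tau$. List the columns in the order of their first queries.

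*Case 1: $\Pr[E]\le1/4$.* Let $\tau_y$ be the time of the first query to the $y$-th listed column. Always $\tau_y\ge y$. If $E$ fails, then $\tau_y\ge\tau+y-c\ge y+a-c$ for all $y>c$.

The runs on $G_2$ and $Z'$ agree until column $J'$ is first queried, and $J'$ has a uniform position in the list. Since $I'$ is uniform and independent, the algorithm then needs on average $(n-1)/2$ further queries in that column. Hence
$$\mathbb E[T(A,G_2)]\ge\frac{n+1}2+\frac34\cdot\frac{(n-c)(a-c)}n+\frac{n-1}2=1.54\,n-O(1).$$

*Case 2: $\Pr[E]>1/4$.* Write $T(A,G_1)=T_{\rm u}+T_{\rm m}$, counting queries in unmasked and masked columns respectively.

Given the mask, the unmasked queries form an algorithm for the $n\times N$ game of Definition 3. In that game $q(r)\le r/n+\varepsilon$, so
$$\frac rN+\frac1{q(r)}\ \ge\ \frac nN\big(q(r)-\varepsilon\big)+\frac1{q(r)}\ \ge\ 2\sqrt{n/N}-2\varepsilon.$$
By (3) and the inequality $2\sqrt{1-\gamma}\ge2-\gamma-\gamma^2$,
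$$\mathbb E[T_{\rm u}]\ge2\sqrt{nN}-\frac N2-O(1)\ge\Big(\frac32-\frac\gamma2-\gamma^2\Big)n-O(1). \tag{4}$$

Let $\mu(y)$ be the number of masked columns among the first $y$ in the list, and let $Y$ be the position of $J$. By Lemma 3, applied conditionally on $f$, the masked positions form a uniform $M$-subset of $[n]$. Given the seed, $f$ and the mask, $Y$ is uniform over the unmasked positions. Symmetry under reversing the list gives $\mathbb E[\mu(Y)]=M/2$.

Let $F$ be the event that $E$ holds and row $I$ is not open at time $\tau$. Lemma 1, applied conditionally on the mask, gives
$$\Pr[F]\ge\Pr[E]\,(1-q(a))\ge\frac1{40}-O(1/n).$$
When $(I,J)$ is queried, the first $Y$ listed columns have all been visited. On $F$, so have the first $c$. With $X=\mu(c)-\mu(\lfloor c/2\rfloor)$, it follows that
$$T_{\rm m}\ \ge\ \mu(Y)+X\cdot\mathbf 1_F\cdot\mathbf 1\{Y\le\lfloor c/2\rfloor\}.$$

The seed, $f$ and the mask determine $X$ and $F$. Given these data, $Y\le\lfloor c/2\rfloor$ has probability at least $(\lfloor c/2\rfloor-M)/N$, which is at least $0.04$ for large $n$.

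The variable $X$ is hypergeometric, with mean $0.05\gamma n+O(1)$ and variance at most $n$. By Chebyshev's inequality, $X\ge0.04\gamma n$ with probability $1-O(1/n)$. Therefore
$$\mathbb E[T_{\rm m}]\ge\frac{\gamma n}2+\frac{0.04^2}{40}\,\gamma n-O(1). \tag{5}$$
Adding (4) and (5) gives $\mathbb E[T(A,G_1)]\ge(3/2+3\cdot10^{-10})n-O(1)$.

In both cases the $O(1)$ term is independent of $A$. So $\delta=10^{-10}$ works for all large $n$. $\square$

### Proof of Corollary 2

On every game, such an algorithm would have expected runtime at most
$$\sum_{t=0}^{2n-2}\Big(1-\frac{\lfloor(t+1)^2/4\rfloor}{n^2}\Big)=\frac{4n}3-\frac12+\frac1{6n}.$$
The lower bound of Theorem 4.1 exceeds this by $(n-1)(n-2)/(6n)$, which is positive for $n\ge3$. $\square$

### Proof of Theorem 4.3

**Lower bound.** In Theorem 4.1, the $b$-th minimum is always at least $b/n$. It equals $b/n+m/b$ when $b\ge b_0:=\lceil\sqrt{mn}\,\rceil$. Hence
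$$\operatorname{BBC}(\mathcal G_{m,n})\ge\frac{m+1}2+(n-1)\Big(\sum_{b=b_0}^m\frac1b-\frac12\Big).$$
The sum is at least $\ln(m/b_0)\ge\frac12\ln(m/n)-\ln2$, and $\ln 2+\frac12<\frac32$.

**Upper bound.** Start with $l_j=-\infty$ for all $j$, and process the rows in uniformly random order. For row $i$, query $(i,j)$ for a column $j$ with the smallest $l_j$. If $g(i,j)>l_j$, perform an *update*: set $l_j=g(i,j)$ and query the rest of row $i$.

When the NE row $i^*$ is processed,
$$g(i^*,j)\ge g(i^*,j^*)>l_{j^*}\ge l_j,$$
so the NE is queried. The runtime is thus at most the position of $i^*$ plus $n-1$ times the total number of updates.

Fix a column $j$, and let $X$ be the number of unprocessed rows $i$ with $g(i,j)>l_j$. This number never increases. Given that a step updates $l_j$, its row is uniform among those $X$ rows. The expected new value of $H_X$ is then at most
$$\frac1X\sum_{x=0}^{X-1}H_x=H_X-1.$$
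So $H_X$ plus the number of updates of $l_j$ is a supermartingale starting at $H_m$. Summing over the columns, the expected total number of updates is at most $nH_m$. $\square$

### Proof of Theorem 4.4

Put $L=\lfloor(k-1)/2\rfloor\ge2$ and $\varepsilon=\ln L/(L-1)$. Then
$$\Pr[S\ge L]=(1-\varepsilon)^{L-1}\le1/L.$$
Build $G^L\in\mathcal G^k_{m,n}$ from the same random variables as $G$, with $\min\{S,L\}$ in place of $S$.

Since $G^L=G$ when $S\le L$, inequality (1) gives
$$\operatorname{suc}(\mathcal G^k_{m,n},t)\le\frac{\Phi(t)}{mn}+\varepsilon+\frac1L.$$
Theorem 3.1 gives $\operatorname{suc}(\mathcal G^k_{m,n},t)\ge\Phi(t)/(mn)$. This proves the first claim.

Now let $m=n$. Given an algorithm $A$, let $A'$ follow $A$ until it sees a payoff of at least $2L-1$, and then run Resolve on the whole matrix.

If $S<L$, the switch never happens. If $S\ge L$, then $G$ and $G^L$ agree outside the rows $I_L,\dots,I_S$. These are exactly the rows in which $G$ has payoffs of at least $2L-1$, and they contain the NE of $G^L$. Hence $A'$ on $G$ switches by time $T(A,G^L)$. By Lemma 2,
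$$\mathbb E[T(A',G)]\le\mathbb E[T(A,G^L)]+2n/L.$$
On the other hand, $r/n+1/q(r)\ge q(r)+1/q(r)-\varepsilon\ge2-\varepsilon$. So (3) gives $\mathbb E[T(A',G)]\ge(n-1)(3/2-\varepsilon)$. Combining the two bounds proves the second claim. $\square$
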